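# On Sparse Regression and the Selection of Invalid Instruments for Arbitrary Designs when Coefficients Are Not Fine-Tuned

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lasso can fail to select invalid instruments because of their strength or their correlation. With one exposure a median estimator repairs this, but for general sparse regression there are computational hardness results. We show that the difficulty disappears, up to a subpolynomial factor, when the non-zero coefficients are random in a weak sense. Given everything else, each must have a density of at most $\omega$ times some unknown symmetric unimodal density.

Take any design with $L$ columns, any support of size $s$, and a single response vector with independent sub-Gaussian noise of scale $\sigma$ and a signal-to-noise ratio that is polynomial in $L$. Given $\sigma$, $\omega s$ and a bound on that ratio, a polynomial-time procedure returns a model with $\omega sL^{o(1)}$ regressors and mean squared prediction error $\omega\sigma^2sL^{o(1)}/n$, with probability tending to one. No irrepresentable, incoherence or restricted eigenvalue condition is imposed. In instrumental variables models with arbitrarily many exposures, the procedure reproduces the oracle 2SLS estimator, under polynomial bounds on the identification margin and the direct effects and with a polynomially large sample. The results are asymptotic, and the constants are not of practical size.

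**Key Words:** computational complexity, forward selection, instrumental variables estimation, invalid instruments, smoothed analysis, sparse regression

## 1 Introduction

An instrument with a direct effect on the outcome belongs in the outcome equation. When it is not known which instruments have such effects, estimation of a causal effect becomes a variable selection problem. Andrews (1999) solves problems of this kind by searching over subsets, at exponential cost. Kang et al. (2016) replace the search by the Lasso. Windmeijer, Farbmacher, Davies and Davey Smith (2017), WFDS hereafter, show that the Lasso can then select the wrong instruments, depending on their strengths and correlations. They also construct a median estimator whose consistency depends on neither. Their work raises the question of how generally a fast method can match subset search without restrictions on the design.

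The median works because, with one exposure, the relevant design matrix has a one-dimensional null space. With $q$ exposures and $L$ instruments, the extensions of Liang et al. (2022) and Apfel and Liang (2024) start from all $\binom Lq$ just-identified estimators. See also Mei et al. (2026) for identification and inference. The polynomial-time subspace recovery method of Hardt and Moitra (2013), applied to the population coefficients, tolerates a fraction of about $1/(q+1)$ of invalid instruments. When $q$ is proportional to $L$, the problem is in effect sparse regression with an unrestricted design.

For that problem there is a well-known gap. With $s$ non-zero coefficients, subset search has mean squared prediction error of order $\sigma^2s\ln L/n$ for every design, see Bunea et al. (2007). The Lasso attains this fast rate under a restricted eigenvalue condition, see Bickel et al. (2009), and selects consistently under the irrepresentable condition of Zhao and Yu (2006). Without such conditions its general guarantee is a slow rate, of order $n^{-1/2}$.

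In the worst case, the gap is not specific to the Lasso. Under a complexity hypothesis, Zhang et al. (2014) show that polynomial-time $s$-sparse estimators cannot avoid a dependence on the restricted eigenvalue. Under another, Foster et al. (2015) show that an approximately fitting model is hard to find even if it may exceed the true size by a factor $2^{(\log L)^{1-\epsilon}}$, for any fixed $\epsilon>0$.

Positive results have therefore added structure or randomness. Candès and Plan (2009) take the support and signs to be random and require an incoherent design. Kelner et al. (2023) allow a small number of outlying eigenvalues. Closest to this paper, Chandrasekaran et al. (2025) allow essentially any design when the support is chosen at random, and obtain prediction error $\epsilon$ from a sample of size polynomial in $s$, $\ln L$ and $1/\epsilon$.

We leave both the design and the support arbitrary, and assume only that the values of the non-zero coefficients are not fine-tuned. For example, an adversary may choose the design and the coefficient vector, after which each coefficient is multiplied by an independent uniform factor between 0.9 and 1.1. Under this type of assumption, with sub-Gaussian noise and a polynomial signal-to-noise ratio, we show that the fast rate and the true model size are both attainable in polynomial time up to a factor
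$$\exp\{O((\ln L)^{2/3}(\ln\ln L)^{1/3})\}=L^{o(1)}.$$
This is smaller than the factor ruled out in the worst case by Foster et al. (2015). The dependence on $s$ is linear, and the distribution of the coefficients need not be known. Our assumption and that of Chandrasekaran et al. (2025) are not nested. We know of no earlier polynomial-time guarantee of this order for a single response with arbitrary design and support.

For instrumental variables, suppose that the model stays identified, with an inverse polynomial margin, when any set containing a fixed fraction of the instruments is treated as invalid. Suppose also that the direct effects are not fine-tuned and are polynomially bounded above and below. Then $L^{1-\epsilon}$ invalid instruments can be selected exactly, in polynomial time and from a polynomially large sample, even when $q$ is proportional to $L$.

The procedure combines three known devices. These are the forward selection bound of Barron et al. (2008), the sampling and reweighting scheme of Clarkson (1995), and the addition of noise to limit what a selection step learns from the data, as in Dwork et al. (2015) and Tian and Taylor (2018). The perturbation model is in the spirit of Spielman and Teng (2004). The main new step is Proposition 1, which shows that a relevant regressor cannot keep escaping detection when the added noise is withdrawn in large steps.

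Section 2 sets out the model. Section 3 gives the procedure and the main theorem, which is proved in Section 4. Section 5 treats instrumental variables, and Section 6 concludes.

We write $\mathbf P_X$ for the orthogonal projection onto the column space of a matrix $\mathbf X$ of any rank, and $\mathbf M_X=\mathbf I-\mathbf P_X$. For a set $T$ of columns of the design, these are shortened to $\mathbf P_T$ and $\mathbf M_T$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_0$ counts non-zero elements.

## 2 Model and Assumption

The instrumental variables model is
$$\mathbf y=\mathbf D\boldsymbol\beta+\mathbf Z\boldsymbol\alpha+\boldsymbol\varepsilon,\tag{1}$$
where $\mathbf D$ is the $n\times q$ matrix of exposures and $\mathbf Z$ is the $n\times L$ matrix of potential instruments, with columns $\mathbf z_j$. The invalid instruments form the set $A=\{j:\alpha_j\ne0\}$. The oracle Two-Stage Least Squares (2SLS) estimator includes $\mathbf Z_A$ as explanatory variables. Put $\widehat{\mathbf D}=\mathbf P_Z\mathbf D$ and $\widetilde{\mathbf Z}=\mathbf M_{\widehat D}\mathbf Z$. As in Kang et al. (2016) and WFDS, $\boldsymbol\beta$ can be eliminated:
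$$\mathbf M_{\widehat D}\mathbf P_Z\mathbf y=\widetilde{\mathbf Z}\boldsymbol\alpha+\mathbf M_{\widehat D}\mathbf P_Z\boldsymbol\varepsilon.\tag{2}$$

This is a special case of the regression
$$\mathbf y=\mathbf X\boldsymbol\alpha+\mathbf u,\tag{3}$$
which we study until Section 5. Here $\mathbf X$ is any $n\times L$ matrix, fixed or random, with columns $\mathbf x_j$, and $L$ may exceed $n$. The support $A$ is fixed and unknown, with $s=|A|\ge1$. A density is called symmetric unimodal if it is even and non-increasing on $(0,\infty)$.

**Assumption 1** *There is an $\omega\ge1$ such that, for each $j\in A$, the conditional distribution of $\alpha_j$ given $\mathbf X$, $\mathbf u$ and the other coefficients has a density that is at most $\omega$ times a symmetric unimodal density. The latter may depend on $j$ and on the conditioning variables.*

The assumption holds for the following conditional distributions, with scales that may differ arbitrarily across $j$.

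| Distribution of $\alpha_j$ | $\omega$ |
|---|---|
| centred normal, Laplace or Cauchy | $1$ |
| half-normal or exponential, with any prescribed sign | $2$ |
| $N(\mu_j,\tau_j^2)$ | $1+\max_j\lvert\mu_j\rvert/\tau_j$ |
| any non-zero constant times a uniform variable on $[1-\epsilon,1+\epsilon]$ | $1+1/\epsilon$ |

In model (1), the direct effects may therefore all have the same sign, and their means may depend on instrument strength.

**Remark 1** Assumption 1 does not restore the irrepresentable condition. The failure in Proposition 2 of WFDS depends on $\boldsymbol\alpha$ only through its signs, and every sign pattern is compatible with $\omega=2$.

## 3 A Selection Procedure for Arbitrary Designs

### 3.1 The procedure

The user supplies a bound $\bar s\ge\omega s$, an error probability $\delta\in(0,1)$, a noise level $\Delta>0$, and a number $\ell\ge\max\{3,\ln(L/\delta)\}$. Define
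$$h=\ell^{2/3}(\ln\ell)^{1/3},\qquad k=(\bar s/\delta)e^{20h}.\tag{4}$$
If $k\ge L$, the procedure returns all columns. Otherwise set
$$F=e^h,\qquad K=e^{h^2/\ell},\qquad c=1+\sqrt{2h},\qquad R=\lceil2\ell/\ln K\rceil,$$
$$g=\lceil9(\bar s/\delta)e^{4h}(c+2)^R\rceil,\qquad m=\lceil121FK^2g\ell\rceil,$$
$$\Delta_t=K^{R-t}\Delta,\qquad\lambda_t=\Delta_t/\sqrt{g\ell},\qquad t=0,\dots,R.$$
Appendix A.2 verifies that
$$R\le2\ell,\qquad s\le g,\qquad R(m+g)+s\le k,\qquad\lambda_0\ge e^\ell\Delta.\tag{5}$$

Let $\mathbf x_{j|T}=\mathbf M_T\mathbf x_j/\|\mathbf M_T\mathbf x_j\|$, with $\mathbf x_{j|T}=\mathbf 0$ if the denominator vanishes. Start from the model $S_0=\varnothing$ and weights $w_1=\dots=w_L=1$. Round $t=1,\dots,R$ has four steps, all using fresh random numbers.

1. **Draw.** Choose $J$ uniformly from $\{0,\dots,m-1\}$. Draw $J$ indices independently, with probabilities proportional to the weights, and add them to $S_{t-1}$. Call the result $T_t$.
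2. **Blur.** Draw $\boldsymbol\xi_t\sim N(\mathbf 0,\mathbf I_n)$ and form $\mathbf y_t=\mathbf M_{T_t}(\mathbf y+\lambda_t\boldsymbol\xi_t)$.
3. **Flag.** Flag each $j$ with $|\mathbf x_{j|T_t}'\mathbf y_t|>c\lambda_t$, and multiply its weight by $F$.
4. **Fit.** Starting from $T_t$, take $g$ steps of forward selection with response $\mathbf y_t$. Each step adds an index that minimises the residual sum of squares, with ties going to the smallest index. Call the result $S_t$.

The output is $\widehat T=S_R$. Note that $\mathbf y$ enters only through the blurred residuals $\mathbf y_t$.

### 3.2 Main result

**Theorem 1** *Let Assumption 1 hold in model (3), let the inputs be as in Section 3.1, and let $\mathcal E$ be the event that*
$$\sum_j|\alpha_j|\,\|\mathbf x_j\|\le e^\ell\Delta\qquad\text{and}\qquad\max_{|T|\le k}\|\mathbf P_T\mathbf u\|\le\Delta.$$
*The procedure uses $O(nL\min\{k,L\})$ arithmetic operations and random draws. It returns a set with $|\widehat T|\le k$, and*
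$$P\left(\mathcal E\cap\left\{\|\mathbf M_{\widehat T}\mathbf X\boldsymbol\alpha\|>10\Delta\right\}\right)\le\delta.$$
*The probability is over the data, the coefficients and the random numbers of the procedure.*

**Proof.** See Section 4. ■

Call $\mathbf u$ sub-Gaussian with scale $\sigma$ if $E\exp(\mathbf v'\mathbf u)\le\exp(\sigma^2\|\mathbf v\|^2/2)$ for all $\mathbf v$. For a fixed projection $\mathbf P$ of rank at most $r$, we then have the standard bound
$$P(\|\mathbf P\mathbf u\|^2>x)\le2^{r/2}e^{-x/(4\sigma^2)}.\tag{6}$$
Indeed, with $\boldsymbol\xi$ an independent standard normal vector,
$$Ee^{\|\mathbf P\mathbf u\|^2/(4\sigma^2)}=Ee^{\boldsymbol\xi'\mathbf P\mathbf u/(\sqrt2\sigma)}\le Ee^{\|\mathbf P\boldsymbol\xi\|^2/4}\le2^{r/2}.$$

**Corollary 1** *In the setting of Theorem 1, let $\mathbf u$ be sub-Gaussian with scale $\sigma$ and independent of $(\mathbf X,\boldsymbol\alpha)$. Take $\Delta^2=8\sigma^2k\ell$, and let $\widehat{\boldsymbol\alpha}$ be a least squares estimator on $\widehat T$. Then*
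$$n^{-1}\|\mathbf X(\widehat{\boldsymbol\alpha}-\boldsymbol\alpha)\|^2\le808\,\sigma^2k\ell/n,$$
*except with probability at most $2\delta+P(\sum_j|\alpha_j|\|\mathbf x_j\|>e^\ell\sigma)$.*

*In particular, let $L\to\infty$ and $P(\sum_j|\alpha_j|\|\mathbf x_j\|\le L^a\sigma)\to1$ for a constant $a\ge2$. With $\bar s=\omega s$, $\ell=a\ln L$ and $\delta=e^{-h}$, we have, with probability tending to one,*
$$\|\widehat{\boldsymbol\alpha}\|_0\le\omega sL^{o(1)},\qquad n^{-1}\|\mathbf X(\widehat{\boldsymbol\alpha}-\boldsymbol\alpha)\|^2\le\frac{\omega\sigma^2s}{n}L^{o(1)}.$$

**Proof.** There are at most $L^k$ non-empty sets of size at most $k$. By (6), the second inequality in $\mathcal E$ fails with probability at most $L^k2^{k/2}e^{-2k\ell}\le\delta$. Also $\Delta\ge\sigma$. When $\mathcal E$ holds and $\|\mathbf M_{\widehat T}\mathbf X\boldsymbol\alpha\|\le10\Delta$,
$$\|\mathbf X(\widehat{\boldsymbol\alpha}-\boldsymbol\alpha)\|^2=\|\mathbf M_{\widehat T}\mathbf X\boldsymbol\alpha\|^2+\|\mathbf P_{\widehat T}\mathbf u\|^2\le101\Delta^2.$$
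For the last statement, $h=o(\ln L)$. Hence the inputs are admissible for large $L$, and $k=\omega se^{21h}$. ■

For comparison, least squares on the true support has expected error $\sigma^2s/n$ when those columns are linearly independent and $\mathbf u\sim N(\mathbf 0,\sigma^2\mathbf I_n)$.

Exact selection requires that wrong models can be told apart from the true one. Define
$$\eta=\min\{\|\mathbf M_T\mathbf X\boldsymbol\alpha\|:|T|\le k,\ A\not\subseteq T\},\qquad\widehat A=\{j\in\widehat T:|\mathbf x_{j|\widehat T\setminus\{j\}}'\mathbf y|>\Delta\}.\tag{7}$$
The quantity $\eta$ is the separation that governs subset search, here taken over models of size $k$ instead of $s$.

**Corollary 2** *In the setting of Theorem 1, $P(\mathcal E\cap\{\eta>10\Delta\}\cap\{\widehat A\ne A\})\le\delta$.*

**Proof.** Suppose that $\mathcal E$ holds and $\|\mathbf M_{\widehat T}\mathbf X\boldsymbol\alpha\|\le10\Delta<\eta$. Then $A\subseteq\widehat T$. For $j\in\widehat T$, put $\mathbf v=\mathbf x_{j|\widehat T\setminus\{j\}}$. This vector lies in the span of $\mathbf X_{\widehat T}$, so $|\mathbf v'\mathbf u|\le\Delta$. Further, $|\mathbf v'\mathbf X\boldsymbol\alpha|=\|\mathbf M_{\widehat T\setminus\{j\}}\mathbf X\boldsymbol\alpha\|$. This is zero for $j\notin A$ and exceeds $10\Delta$ for $j\in A$. ■

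## 4 Analysis of the Procedure

Theorem 1 is trivial if $k\ge L$, so let $k<L$. Let $N_{j,t}$ be the number of times that $j$ is flagged in rounds $1,\dots,t$. We track the total weight, the unexplained signal, and the size of the relevant regressors outside the current span:
$$W_t=\sum_{j=1}^LF^{N_{j,t}},\qquad r_t=\|\mathbf M_{S_t}\mathbf X\boldsymbol\alpha\|,\qquad B_t=\sum_{j\in A}|\alpha_j|\,\|\mathbf M_{T_t}\mathbf x_j\|.$$
The argument runs in a cycle. A small $r_{t-1}$ keeps $W_t$ small, so no regressor has been flagged often. This forces $B_t$ to be small, and a small $B_t$ lets forward selection make $r_t$ small.

The middle link is the difficult one. A relevant regressor can look insignificant because its contribution is cancelled by the others. Randomness of $\alpha_j$ makes this unlikely for a fixed model, but $T_t$ depends on the data. Blurring ensures that $T_t$ reflects $\alpha_j$ only to the precision of the earlier rounds. Cancellation to the much finer precision of round $t$ is then still unlikely.

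**Proposition 1** *Under Assumption 1, for $j\in A$ and $1\le t\le R$,*
$$E\left[\frac{|\alpha_j|\,\|\mathbf M_{T_t}\mathbf x_j\|}{\lambda_t}\,K^{-N_{j,t}}\,1\{|\alpha_j|\|\mathbf x_j\|\le\lambda_0\}\right]\le2.1\,\omega\,(c+2)^t.$$

**Proof.** Condition throughout on $\mathbf X$, $\mathbf u$ and the other coefficients. Then $\mathbf y=\mathbf y^0+\alpha_j\mathbf x_j$ with $\mathbf y^0$ fixed. We may assume that $\mathbf x_j\ne\mathbf 0$, and we put $b_0=\lambda_0/\|\mathbf x_j\|$. For a real number $b$, define
$$\Phi(b)=E\left[\lambda_t^{-1}\|\mathbf M_{T_t}\mathbf x_j\|K^{-N_{j,t}}\right]\ge0,$$
where the procedure is run on $\mathbf y^0+b\mathbf x_j$ and the expectation is over its random numbers.

*A normal coefficient.* Suppose first that $b\sim N(0,\tau^2)$ with $0<\tau\le b_0$. Generate all draws in step 1 from a sequence of uniform variables, and condition on this sequence as well. Then $T_i$ is a function of $\mathbf y_1,\dots,\mathbf y_{i-1}$. Let $\mathcal F_i$ be generated by $\mathbf y_1,\dots,\mathbf y_i$, and define the $\mathcal F_{i-1}$-measurable quantities
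$$\rho_i=\frac{\tau\|\mathbf M_{T_i}\mathbf x_j\|}{\lambda_i},\qquad I_i=1+\rho_1^2+\dots+\rho_i^2,\qquad G_i=\sqrt{I_i/I_{i-1}},$$
with $I_0=1$.

Given $\mathcal F_{i-1}$ and $b$, the vector $\mathbf y_i$ is normal with mean $\mathbf M_{T_i}(\mathbf y^0+b\mathbf x_j)$ and variance $\lambda_i^2\mathbf M_{T_i}$. By induction and the normal updating formula, $b/\tau$ given $\mathcal F_i$ is normal with variance $1/I_i$.

If $\rho_i>0$, the statistic in step 3 is
$$\lambda_i^{-1}\mathbf x_{j|T_i}'\mathbf y_i=\lambda_i^{-1}\mathbf x_{j|T_i}'\mathbf y^0+\rho_i\,b/\tau+\mathbf x_{j|T_i}'\boldsymbol\xi_i.$$
Given $\mathcal F_{i-1}$, it is normal with variance $\rho_i^2/I_{i-1}+1=G_i^2$. Whatever its mean,
$$P(j\text{ is not flagged in round }i\mid\mathcal F_{i-1})\le\frac{2c}{\sqrt{2\pi}\,G_i}\le\frac c{G_i}.$$
If $\rho_i=0$, then $G_i=1$ and the bound $c/G_i$ holds trivially.

The models are nested, so $\rho_i\le K\rho_{i-1}\le K\sqrt{I_{i-1}}$ for $i\ge2$. Also $\rho_1\le K$, because $\tau\le b_0$. Hence $G_i\le2K$, and
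$$E\left[G_iK^{-(N_{j,i}-N_{j,i-1})}\mid\mathcal F_{i-1}\right]\le G_i\left(\frac c{G_i}+\frac1K\right)\le c+2.$$
Iterating gives $E[\sqrt{I_t}\,K^{-N_{j,t}}]\le(c+2)^t$. Since $\rho_t\le\sqrt{I_t}$, we obtain, with $\varphi_\tau$ the $N(0,\tau^2)$ density,
$$\tau\int\Phi(b)\varphi_\tau(b)\,db\le(c+2)^t\qquad\text{for all }0<\tau\le b_0.\tag{8}$$

*The general case.* Let $v>0$ and $\tau=\min\{v,b_0\}$. For $|b|\le\tau$,
$$\frac{|b|}{2v}\le\frac12\le\sqrt{\pi e/2}\;\tau\varphi_\tau(b)\le2.1\,\tau\varphi_\tau(b).$$
By (8), the expectation of $|b|\Phi(b)1\{|b|\le b_0\}$ under the uniform distribution on $[-v,v]$ is at most $2.1(c+2)^t$. Every symmetric unimodal density is a mixture of such uniform densities, so the same bound holds for it. The integrand is non-negative, and Assumption 1 therefore costs only the factor $\omega$. ■

The next proposition shows that flags are rare when the current model fits well.

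**Proposition 2** *Condition on $(\mathbf X,\boldsymbol\alpha,\mathbf u)\in\mathcal E$ and on rounds $1,\dots,t-1$. If $r_{t-1}\le10\Delta_{t-1}$, then the conditional expectation of $W_t$ is at most $3W_{t-1}$.*

**Proof.** Let $p_j=F^{N_{j,t-1}}/W_{t-1}$. We may carry out step 1 by drawing $j_1,\dots,j_m$ from $(p_j)$, independently of $J$, and keeping the first $J$ of them. Put $U_i=S_{t-1}\cup\{j_1,\dots,j_i\}$, so that $T_t=U_J$.

The non-zero vectors among the $\mathbf x_{j_{i+1}|U_i}$ form an orthonormal basis of the range of $\mathbf P_{U_m}-\mathbf P_{U_0}$. As $|U_m|\le k$ by (5),
$$\sum_{i=0}^{m-1}(\mathbf x_{j_{i+1}|U_i}'\mathbf y)^2=\|(\mathbf P_{U_m}-\mathbf P_{U_0})\mathbf y\|^2\le(r_{t-1}+\Delta)^2\le121K^2g\ell\lambda_t^2\le\frac{m\lambda_t^2}F.$$
Each $j_{i+1}$ is independent of $U_i$, and $J$ is uniform. Taking expectations and dividing by $m$ gives
$$E\sum_jp_j(\mathbf x_{j|T_t}'\mathbf y)^2\le\lambda_t^2/F.\tag{9}$$

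If $j$ is flagged, then $|\mathbf x_{j|T_t}'\mathbf y|>\lambda_t$ or $|\mathbf x_{j|T_t}'\boldsymbol\xi_t|>\sqrt{2h}$. By (9), the expected total of $p_j$ over indices of the first kind is at most $1/F$. Since $\boldsymbol\xi_t$ is independent of $T_t$, each index is of the second kind with probability at most $e^{-h}=1/F$. Hence $EW_t\le W_{t-1}\{1+2(F-1)/F\}\le3W_{t-1}$. ■

The third ingredient is deterministic. It is a form of the greedy approximation bound of Barron et al. (2008).

**Proposition 3** *For every $t=1,\dots,R$,*
$$r_t\le2\|(\mathbf P_{S_t\cup A}-\mathbf P_{T_t})(\mathbf u+\lambda_t\boldsymbol\xi_t)\|+2B_t/\sqrt g.$$

**Proof.** See Appendix A.1. ■

**Proof of Theorem 1.** The size bound follows from (5). If the vectors $\mathbf M_T\mathbf x_j$ are updated by Gram–Schmidt, each added index costs $O(nL)$ operations, as do steps 2 and 3 of each round. This gives the operation count.

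Let $\theta$ be the first $t\in\{0,\dots,R\}$ with $r_t>10\Delta_t$, and let $\theta=\infty$ if there is none. On $\mathcal E$ we have $r_0\le e^\ell\Delta\le\lambda_0\le\Delta_0$, so $\theta\ge1$. As $\Delta_R=\Delta$, it suffices to show that $P(\mathcal E\cap\{\theta\le R\})\le\delta$. We remove three parts of $\mathcal E$, each of probability at most $\delta/3$.

*(i) The weights.* The event $\{\theta\ge t\}$ is determined by the data and the first $t-1$ rounds. By Proposition 2, conditionally on data in $\mathcal E$, the sequence $3^{-t}W_t1\{\theta\ge t\}$ is a non-negative supermartingale starting at $L$. By the maximal inequality, it stays below $3L/\delta$ except with probability $\delta/3$. In that case, for all $j$ and all $t\le\min\{\theta,R\}$,
$$F^{N_{j,t}}\le W_t\le3^{R+1}L/\delta\le e^{4\ell}.$$
Thus $N_{j,t}\le4\ell/h$, which means that
$$K^{N_{j,t}}\le e^{4h}.\tag{10}$$

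*(ii) The relevant regressors.* Let
$$\Psi=\sum_{t=1}^R\sum_{j\in A}\lambda_t^{-1}|\alpha_j|\,\|\mathbf M_{T_t}\mathbf x_j\|K^{-N_{j,t}}.$$
On $\mathcal E$, every $|\alpha_j|\|\mathbf x_j\|$ is at most $\lambda_0$. Proposition 1 and $c+2\ge4$ give $E[\Psi1_{\mathcal E}]\le3\bar s(c+2)^R$. By Markov's inequality, $\Psi\le9(\bar s/\delta)(c+2)^R$ on $\mathcal E$, except with probability $\delta/3$. Together with (10), this gives
$$B_t\le e^{4h}\Psi\lambda_t\le g\lambda_t\qquad\text{for }1\le t\le\min\{\theta,R\}.\tag{11}$$

*(iii) The added noise.* Given the data and everything drawn before $\boldsymbol\xi_t$, the projection $\mathbf P_{S_t\cup A}-\mathbf P_{T_t}$ is one of at most $L^g$ fixed projections. Each has rank at most $g+s\le2g$. By (6), the inequalities
$$\|(\mathbf P_{S_t\cup A}-\mathbf P_{T_t})\boldsymbol\xi_t\|\le3\sqrt{g\ell},\qquad t=1,\dots,R,\tag{12}$$
all hold except with probability at most
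$$R\,(2Le^{-9\ell/4})^g\le4\ell e^{-5\ell/4}\delta\le\delta/3.$$
Here we used $L\le\delta e^\ell$, $R\le2\ell$ and $\ell\ge3$.

On the remainder of $\mathcal E$, suppose that $\theta\le R$. By (5), $|S_\theta\cup A|\le k$, so $\|(\mathbf P_{S_\theta\cup A}-\mathbf P_{T_\theta})\mathbf u\|\le\Delta$. Proposition 3, (11) and (12) then give
$$r_\theta\le2(\Delta+3\Delta_\theta)+2\sqrt g\,\lambda_\theta\le10\Delta_\theta.$$
This contradicts the definition of $\theta$. ■

## 5 Selection of Invalid Instruments and Oracle Properties

We now apply the procedure to regression (2). Two measures of information matter. They are worst-case versions of the two distinguished in Section 7.2 of WFDS:
$$\mu^2=\min_{|T|\le k}\lambda_{\min}\left(\widehat{\mathbf D}'\mathbf M_{Z_{T\cup A}}\widehat{\mathbf D}\right),\qquad\eta^2=\min_{|T|\le k,\ A\not\subseteq T}\|\mathbf M_{[\widehat D,Z_T]}\mathbf Z\boldsymbol\alpha\|^2.$$
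The first measures the strength of the instruments that remain excluded. The second is the smallest signal in the numerator of the Sargan statistic among models that miss an invalid instrument. By the Frisch–Waugh theorem, it agrees with (7) for $\mathbf X=\widetilde{\mathbf Z}$.

**Theorem 2** *In model (1), let Assumption 1 hold with $(\mathbf Z,\mathbf D,\boldsymbol\varepsilon)$ in place of $(\mathbf X,\mathbf u)$, and let the inputs be as in Section 3.1. Let $\mathcal E_{IV}$ be the event that*
$$\sum_j|\alpha_j|\,\|\mathbf z_j\|\le e^\ell\Delta\qquad\text{and}\qquad\max_{|T|\le k}\|\mathbf P_{[\widehat D,Z_T]}\boldsymbol\varepsilon\|\le\Delta.$$
*With probability at least $P(\mathcal E_{IV})-\delta$, both of the following hold.*

1. *Any 2SLS estimator $\widehat{\boldsymbol\beta}$ that includes $\mathbf Z_{\widehat T}$ as explanatory variables satisfies $\mu\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le11\Delta$.*
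2. *If $\eta>10\Delta$, then $\widehat A=A$.*

**Proof.** The design and the error in (2) are functions of $(\mathbf Z,\mathbf D,\boldsymbol\varepsilon)$. Mixtures of symmetric unimodal densities are symmetric unimodal, so Assumption 1 holds for (2). We have $\|\mathbf M_{\widehat D}\mathbf z_j\|\le\|\mathbf z_j\|$ and
$$\|\mathbf P_{\widetilde Z_T}\mathbf M_{\widehat D}\mathbf P_Z\boldsymbol\varepsilon\|=\|\mathbf P_{\widetilde Z_T}\boldsymbol\varepsilon\|\le\|\mathbf P_{[\widehat D,Z_T]}\boldsymbol\varepsilon\|.$$
Hence $\mathcal E_{IV}\subseteq\mathcal E$. By Theorem 1, with the stated probability $\mathcal E_{IV}$ holds and $\|\mathbf M_{[\widehat D,Z_{\widehat T}]}\mathbf Z\boldsymbol\alpha\|\le10\Delta$. Part 2 follows as in Corollary 2.

For part 1, let $\widehat{\boldsymbol\alpha}$ contain the 2SLS coefficients on $\mathbf Z_{\widehat T}$, and zeros elsewhere. Then
$$\widehat{\mathbf D}(\widehat{\boldsymbol\beta}-\boldsymbol\beta)+\mathbf Z(\widehat{\boldsymbol\alpha}-\boldsymbol\alpha)=\mathbf P_{[\widehat D,Z_{\widehat T}]}\boldsymbol\varepsilon-\mathbf M_{[\widehat D,Z_{\widehat T}]}\mathbf Z\boldsymbol\alpha.$$
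The right-hand side has norm at most $11\Delta$. Premultiplying by $\mathbf M_{Z_{\widehat T\cup A}}$ removes the second term on the left and gives the result. ■

Part 1 needs no lower bound on the direct effects, and allows $\mathbf Z'\mathbf Z$ to be singular. If $E[\boldsymbol\varepsilon\boldsymbol\varepsilon'\mid\mathbf Z]\preceq\sigma^2\mathbf I_n$, then $E\|\mathbf P_Z\boldsymbol\varepsilon\|^2\le\sigma^2L$. The choice $\Delta=\sigma\sqrt{L/\delta}$ then meets the noise condition with probability at least $1-\delta$.

The next result gives primitive conditions for the oracle property.

**Corollary 3** *Consider a sequence of models (1) with $L\to\infty$ and any $q\le L$. Let $\mathbf Z$ be non-random with $\|\mathbf z_j\|^2=n$, and let $\mathbf D=\mathbf Z\boldsymbol\Pi+\mathbf V$ with $\boldsymbol\Pi$ non-random. Let $\boldsymbol\varepsilon$ and each column of $\mathbf V$ have second moment matrix at most $\mathbf I_n$, and let Assumption 1 hold as in Theorem 2. Suppose that, for constants $a\ge1$ and $\epsilon>0$ and some $d\ge\omega sL^\epsilon$:*

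- *(a) $n^{-1/2}\|\mathbf Z(\boldsymbol\Pi\mathbf b+\mathbf v)\|\ge L^{-a}\|(\mathbf b',\mathbf v')'\|$ for all $\mathbf b$ and all $\mathbf v$ with $\|\mathbf v\|_0\le d$;*
- *(b) $L^{-a}\le|\alpha_j|\le L^a$ for all $j\in A$, with probability tending to one;*
- *(c) $n\ge L^{4a+2}$.*

*Take $\bar s=dL^{-\epsilon}$, $\ell=(3a+2)\ln L$, $\delta=e^{-h}$ and $\Delta=\sqrt nL^{-2a}/21$. Then, with probability tending to one, $\widehat A=A$ and the 2SLS estimator that includes $\mathbf Z_{\widehat A}$ equals the oracle 2SLS estimator.*

**Proof.** For large $L$ the inputs are admissible, and $k=dL^{-\epsilon}e^{21h}$ satisfies $k+s\le d$. We have $E\|\mathbf P_Z\mathbf V\|^2\le qL\le L^2$. By (c), $\|\mathbf P_Z\mathbf V\|\le\sqrt nL^{-a}/2$ with probability tending to one. Since $\widehat{\mathbf D}=\mathbf Z\boldsymbol\Pi+\mathbf P_Z\mathbf V$, condition (a) then gives
$$\|\widehat{\mathbf D}\mathbf b+\mathbf Z\mathbf v\|\ge\tfrac12\sqrt nL^{-a}\|(\mathbf b',\mathbf v')'\|\qquad\text{whenever }\|\mathbf v\|_0\le d.$$
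In particular, the oracle estimator is well defined.

If $j\in A\setminus T$, the residual in the definition of $\eta$ has the form $\widehat{\mathbf D}\mathbf b+\mathbf Z\mathbf v$, with $\mathbf v$ supported on $T\cup A$ and $v_j=\alpha_j$. By (b), $\eta\ge\sqrt nL^{-2a}/2>10\Delta$.

Finally, $E\|\mathbf P_Z\boldsymbol\varepsilon\|^2\le L=o(\Delta^2)$. By (b), $\sum_j|\alpha_j|\|\mathbf z_j\|\le21L^{3a+1}\Delta\le e^\ell\Delta$ for $L\ge21$. Hence $P(\mathcal E_{IV})\to1$, and Theorem 2 applies with $\delta\to0$. ■

**Remark 2** Condition (a) is a quantitative identification condition. It holds for some $a$ if $\|\boldsymbol\Pi\|$ is polynomially bounded and two further quantities are at least inverse polynomial in $L$. These are the smallest eigenvalue of $\mathbf Z'\mathbf Z/n$ and the $q$-th singular value of every set of $L-d$ rows of $\boldsymbol\Pi$. To see this, bound $\mathbf b$ using the rows of $\boldsymbol\Pi\mathbf b+\mathbf v$ on which $\mathbf v$ vanishes, and then bound $\mathbf v$.

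Strengths and correlations may thus be unbalanced by any fixed power of $L$. That power affects the required sample size, but asymptotically it does not affect the permitted number $dL^{-\epsilon}/\omega$ of invalid instruments.

**Remark 3** The proof of Theorem 2 only needs the candidate regressors to lie in the column space of $\mathbf Z$. This is useful even for $q=1$. Suppose that instruments may have direct effects $\boldsymbol\phi$, or covariances $\boldsymbol\psi$ with the structural error, as in Silva and Shimizu (2017) and Apfel and Windmeijer (2026). With $\mathbf Q$ the variance matrix of the instruments, $\boldsymbol\alpha=\boldsymbol\phi+\mathbf Q^{-1}\boldsymbol\psi$. This vector can be dense although $(\boldsymbol\phi,\boldsymbol\psi)$ is sparse, so the median need not be consistent. If $\mathbf Q$ is known and $(\boldsymbol\phi,\boldsymbol\psi)$ satisfies Assumption 1, Theorem 2 applies with the $2L$ columns of $[\mathbf Z,\ \mathbf Z\mathbf Q^{-1}]$ as the candidates.

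## 6 Conclusions

WFDS showed that, with one exposure, the dependence of the Lasso on instrument strength and correlation can be avoided at little computational cost. We have shown that a similar conclusion holds for general sparse regression, provided that the coefficients satisfy Assumption 1 and the signal-to-noise ratio is polynomial. For every design and support, a polynomial-time procedure then comes within a factor $\omega L^{o(1)}$ of the fast rate under sub-Gaussian noise. Under the conditions of Corollary 3, it yields the oracle 2SLS estimator for any number of exposures.

The constants in (4) make $k<L$ only for extremely large $L$, and we make no claim about performance at the sizes met in applications. For one exposure and fixed $L$, the median remains preferable in model (1), as it allows any minority of invalid instruments with arbitrary direct effects. It is open whether $L^{o(1)}$ can be replaced by a power of $\ln L$, and whether the dependence on the signal-to-noise ratio can be removed.

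## A Appendix

### A.1 Proof of Proposition 3

Write $T=T_t$, $S=S_t$, $B=B_t$ and $\boldsymbol\zeta=\mathbf M_T(\mathbf u+\lambda_t\boldsymbol\xi_t)$. Then
$$\mathbf y_t=\sum_{j\in A}\alpha_j\|\mathbf M_T\mathbf x_j\|\,\mathbf x_{j|T}+\boldsymbol\zeta.$$
Let $\mathbf v_i$ be the residual of $\mathbf y_t$ after $i$ forward steps. Put $a_i=\|\mathbf v_i\|^2-\|\boldsymbol\zeta\|^2$ and $\gamma_i=\max_j|\mathbf x_{j|T}'\mathbf v_i|$. We have
$$\|\mathbf v_i\|^2=\mathbf v_i'\mathbf y_t\le B\gamma_i+\tfrac12\|\mathbf v_i\|^2+\tfrac12\|\boldsymbol\zeta\|^2,$$
so $a_i\le2B\gamma_i$.

Adding $j$ to the current model puts $\mathbf x_{j|T}$ in its span. This reduces the residual sum of squares by at least $(\mathbf x_{j|T}'\mathbf v_i)^2$, and so $a_{i+1}\le a_i-\gamma_i^2$. If $a_g>0$, then all $a_i$ are positive, $B>0$, and
$$\frac1{a_{i+1}}-\frac1{a_i}\ge\frac{\gamma_i^2}{a_i^2}\ge\frac1{4B^2}.$$
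In all cases, therefore, $a_g\le4B^2/g$.

Let $\mathbf P=\mathbf P_{S\cup A}$. The final residual has the orthogonal decomposition
$$\mathbf v_g=\{\mathbf M_S\mathbf X\boldsymbol\alpha+(\mathbf P-\mathbf P_S)\boldsymbol\zeta\}+(\mathbf I-\mathbf P)\boldsymbol\zeta.$$
The bound on $a_g$ thus reads
$$\|\mathbf M_S\mathbf X\boldsymbol\alpha+(\mathbf P-\mathbf P_S)\boldsymbol\zeta\|^2\le\|\mathbf P\boldsymbol\zeta\|^2+4B^2/g.$$
Since $\|(\mathbf P-\mathbf P_S)\boldsymbol\zeta\|\le\|\mathbf P\boldsymbol\zeta\|$, the triangle inequality gives $r_t\le2\|\mathbf P\boldsymbol\zeta\|+2B/\sqrt g$. Finally, $\mathbf P\boldsymbol\zeta=(\mathbf P-\mathbf P_T)(\mathbf u+\lambda_t\boldsymbol\xi_t)$. ■

### A.2 Verification of (5)

For $\ell\ge3$ we have
$$h>2,\qquad\ln\ell\le h\le\ell,\qquad\tfrac32\le\ln K\le h,\qquad\frac{\ell\ln\ell}{\ln K}=h.$$
Hence $R\le4\ell/3+1\le2\ell$. Also $s\le\bar s\le g\le m$.

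Since $c+2\le3+\sqrt{2\ell}\le\ell^2$,
$$R\ln(c+2)\le\left(\frac{2\ell}{\ln K}+1\right)2\ln\ell\le6h.$$
It follows that $g\le10(\bar s/\delta)e^{10h}$, $m\le122ge^{4h}$ and $R\le2e^h$. Therefore
$$R(m+g)+s\le3Rm\le7320(\bar s/\delta)e^{15h}\le k,$$
because $e^{5h}>e^{10}>7320$.

Lastly, $g\le k<L\le e^\ell$, so $\sqrt{g\ell}\le e^\ell$. As $K^R\ge e^{2\ell}$, we obtain $\lambda_0=K^R\Delta/\sqrt{g\ell}\ge e^\ell\Delta$. ■
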